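# A Robust Hybrid Heavy Ball Algorithm with a Curvature-Independent Asymptotic Rate at Smooth Nondegenerate Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper develops a hybrid heavy ball algorithm on $\mathbb R^n$ that measures only its velocity and the gradient of the objective. Its friction and gravity stay in prescribed intervals $[0,\lambda_0]$ and $[0,\gamma]$. The algorithm unites a standard heavy ball with one that is throttled by a shrinking speed limit. When the objective has a locally Lipschitz gradient, compact sublevel sets, and no critical points other than global minimizers, the set of minimizers is globally asymptotically stable, with semiglobal practical robustness to measurement noise. Suppose in addition that the minimizer is unique, and that the Hessian is positive definite there and Hölder continuous nearby. Then the error of the noise-free algorithm is $O(\exp(-\lambda_0t/2+K\sqrt t))$. The exponent $\lambda_0/2$ is attained with no knowledge of the objective and is independent of the smallest Hessian eigenvalue $\mu$, whereas constant parameters guarantee at most $\sqrt{\gamma\mu}$. For $n\ge2$, no choice of friction and gravity in the same intervals guarantees a larger exponent. The constants in the estimate depend on the Hessian, and the prefactor also depends on the solution.

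## I. Introduction

We consider the minimization of a continuously differentiable function $L:\mathbb R^n\to\mathbb R$ by the *heavy ball method* [1], [2],

$$\ddot\xi+\lambda\dot\xi+\gamma\nabla L(\xi)=0,\tag{1}$$

with friction $\lambda>0$ and gravity $\gamma>0$. Small friction produces oscillations, and large friction makes the ball creep. No constant value escapes this trade-off. Along a direction of curvature $\mu$, the characteristic roots of (1) have product $\gamma\mu$, so some solutions decay no faster than $e^{-\sqrt{\gamma\mu}\,t}$.

In [3], Hustig-Schultz and Sanfelice unite a lightly damped heavy ball, used far from the minimizers, with a heavily damped one, used near them. Their main results, stated for $n=1$, give global asymptotic stability of the set of minimizers. The switching rule uses either the optimal value [3, Theorem 3.3] or convexity and known growth bounds [3, Theorem 3.8], and no rate is proved. In [4], they use Nesterov's method as the global algorithm and derive rates. Both designs end by running (1), so the exponent they can guarantee is at most $\sqrt{\gamma\mu}$. Velocity resets and switched friction are studied in [5], [6]. In [7], the decay $e^{-(2-\sqrt2)\sqrt{\gamma\mu}\,t}$ of the objective is proved for (1) under convexity, quadratic growth, and a regularity condition on the set of minimizers. In [8], the exact worst-case rate of (1) on strongly convex functions is determined. In [9], an accelerated rate is obtained by averaging frictionless trajectories. The exponents in [7]–[9] are all of order $\sqrt{\gamma\mu}$ at best.

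Faster decay is known under other conditions. In [10], it is obtained with friction and gravity that grow without bound. In [11], nonlinear feedback gives finite-time convergence, which bounded friction and gravity cannot produce when $\nabla L$ is Lipschitz. The work closest to ours is that of Ghisi, Gobbino, and Haraux [12]. They show that, for a given *linear* equation, a pulsating friction designed for that equation achieves any prescribed exponential rate. We ask what can be achieved by feedback, with bounded gains, when $L$ is nonquadratic and unknown.

Our contributions are the following.

1. We give an explicit uniting algorithm that stores four scalars and one logic variable besides position and velocity. It has the stability and robustness properties sought in [3], in every dimension and under the basic assumptions of [3]. It needs neither convexity, nor the optimal value, nor growth bounds (Theorems 3.3 and 4.1).
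2. At a unique minimizer with a positive definite, Hölder continuous Hessian, the algorithm converges with asymptotic exponent at least $\lambda_0/2$. Here $\lambda_0$ is the largest friction allowed, and $\gamma\mu$ may be arbitrarily small. If the Hessian merely exists at the minimizer and is positive definite, every smaller exponent is attained by taking one design parameter large enough (Theorem 3.9).
3. For $n\ge2$, the exponent $\lambda_0/2$ is the best that can be guaranteed with friction at most $\lambda_0$ (Proposition 3.11).
4. For convex $L$ with quadratic growth, a tuning that uses the growth constant gives a dimension-free bound for all time, with exponent arbitrarily close to that of [7] (Theorem 3.12).

The uniting architecture is that of [3]. The idea that alternating strong and weak friction can beat every constant friction is found in [12]. Our local algorithm is inspired by the finite termination of conjugate gradients [13]; see [14] for a discrete heavy ball method with that property on quadratics. Speed limits of a different kind appear in [15]. Our analysis reduces the local algorithm to Garnier's integrable system [16], and uses the classical technique of generating first integrals from resolvents; see [17].

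Section II fixes notation and recalls the results we cite. Section III presents the algorithm and its nominal properties, and Section IV treats measurement noise.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $|x|_S$ for the distance from $x$ to a set $S$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The *exponent* of a signal $z$ converging to $z^*$ is $\liminf_{t\to\infty}-t^{-1}\ln|z(t)-z^*|$.

We use Łojasiewicz's inequality [19, Corollary 2.6.7] in the following form. If a polynomial $P\ge0$ has a nonempty zero set $Z$ and $\Omega$ is compact, then there are $K>0$ and $a\in(0,\frac12]$ such that $|\chi|_Z\le KP(\chi)^a$ for all $\chi\in\Omega$.

### B. Preliminaries on Hybrid Systems

We follow [18]. A hybrid system $\mathcal H=(C,F,D,G)$ flows according to $\dot x\in F(x)$ on $C$ and jumps according to $x^+\in G(x)$ on $D$. Solutions are indexed by the elapsed time $t$ and the jump count $j$, and are *complete* when their domain is unbounded. The *hybrid basic conditions* require that $C$ and $D$ be closed, that $F$ and $G$ be outer semicontinuous, locally bounded, and nonempty on $C$ and $D$, respectively, and that $F$ have convex values. Under these conditions, the following facts hold.

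**(H1)** If flow is possible from each point of $C\setminus D$ and $G(D)\subset C\cup D$, then bounded maximal solutions are complete [18, Propositions 2.10 and 6.10].

**(H2)** Let a compact set $\mathcal A$ be globally asymptotically stable. Let $\mathcal H_\delta$ be the system obtained by inflating the sets, and the arguments and values of the maps, by a ball of radius $\delta$. There is a class-$\mathcal{KL}$ function $\beta$ such that, for each compact $\mathcal K$ and each $\epsilon>0$, there is $\delta>0$ for which all solutions to $\mathcal H_\delta$ from $\mathcal K$ satisfy $|x(t,j)|_{\mathcal A}\le\beta(|x(0,0)|_{\mathcal A},t+j)+\epsilon$ [18, Theorems 6.30 and 7.12, Lemma 7.20].

## III. Hybrid Uniting Framework with a Speed-Limited Heavy Ball

### A. Motivation and Problem Statement

As in [3], the plant and its output are

$$\dot z_1=z_2,\qquad \dot z_2=u,\qquad y=(z_2,\nabla L(z_1)),\tag{2}$$

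with $z=(z_1,z_2)\in\mathbb R^{2n}$. Any continuous-time rate can be inflated by rescaling time, which enlarges both friction and gravity. We therefore fix $\lambda_0,\gamma>0$ and allow only inputs of the form

$$u(t)=-\lambda(t)z_2(t)-g(t)\nabla L(z_1(t)),\qquad \lambda(t)\in[0,\lambda_0],\quad g(t)\in[0,\gamma].\tag{3}$$

The measurable signals $\lambda$ and $g$ may be generated by any feedback.

**Problem (⋆):** Using only $y$, generate an input of the form (3) that makes the set of minimizers robustly globally asymptotically stable, and that guarantees the largest possible exponent at smooth nondegenerate minimizers. $\square$

### B. Modeling

Let $\mathcal A_1$ be the set of minimizers of $L$ and let $L^*$ be the minimum value. The energy

$$V(z):=\gamma(L(z_1)-L^*)+\tfrac12|z_2|^2\tag{4}$$

is used only in the analysis. Fix $\lambda_1\in(0,\lambda_0]$ and set $\kappa_q(y):=-\lambda_qz_2-\gamma\nabla L(z_1)$ for $q\in\{0,1\}$.

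The *global* algorithm ($q=1$) is the standard heavy ball $u=\kappa_1(y)$. The *local* algorithm ($q=0$) has a speed limit $\sqrt c$ and is given by

$$\dot z_1=z_2,\qquad \dot z_2=\sigma^2\kappa_0(y),\qquad \dot c=-\sigma^2\lambda_0c,\qquad \sigma:=1-\frac{|z_2|^2}{c}.\tag{5}$$

Well below the limit, (5) is a heavy ball with friction $\lambda_0$, and $\sqrt c$ shrinks at the rate $\lambda_0/2$. As the limit approaches the actual speed, the throttle $\sigma^2$ closes and the ball coasts. We will show that, near a nondegenerate minimizer, the error stays $O(\sqrt c)$ and coasting takes only a small fraction of the time.

The supervisor uses a timer $\tau$, a budget $b$, and a target $d$ for $c$. Its parameters are a dwell time $T>0$ and a cap $\bar\ell\in(0,\infty]$. The closed-loop system $\mathcal H$ has state

$$x=(z,q,\tau,b,c,d)\in X:=\mathbb R^{2n}\times\{0,1\}\times[0,1]\times[0,1]\times[0,2]\times[0,1].$$

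Its flow map $F$ is given by

$$\dot z_1=z_2,\quad \dot z_2=\vartheta\kappa_q(y),\quad \dot\tau=-\tau,\quad \dot b=-(1-q)\tfrac{\lambda_0}{3}b,\quad \dot c=-\vartheta\lambda_0c,\quad \dot q=\dot d=0.\tag{6a}$$

Here $\vartheta=1$ if $q=1$, $\vartheta=\sigma^2$ if $q=0$ and $c>0$, and $\vartheta$ ranges over $[0,1]$ if $q=c=0$. The jump map $G$ is given by

$$z^+=z,\quad q^+=1-q,\quad \tau^+=1,\quad b^+=b,\quad c^+=re^{\sqrt\ell},\quad d^+=re^{-\ell},\tag{6b}$$

where $r:=\min\{1,|y|^2\}$ and $\ell:=\min\{\bar\ell,\ln(1/r)\}$, with $c^+=d^+=0$ when $r=0$. The flow and jump sets are $C:=\{x\in X:\psi_q(x)\le0\}$ and $D:=\{x\in X:\psi_q(x)\ge0\}$, where

$$\begin{aligned}\psi_0&:=\max\big\{|z_2|^2-c,\ \ 2\gamma c\langle\nabla L(z_1),z_2\rangle-\lambda_0(c-|z_2|^2)^2,\ \ |y|^2-b,\ \ d-c\big\},\\ \psi_1&:=\min\big\{e^{-T}-\tau,\ \ b-|y|\big\}.\end{aligned}\tag{7}$$

We call a maximal portion of a solution without jumps a *phase*. A global phase may end once the timer has run out and $|y|\le b$. A local phase continues only while four conditions hold: the speed limit is respected, the ball is not climbing too steeply, the output is within budget, and $c$ has not passed its target.

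Since $\vartheta\in[0,1]$ on $C$, the input has the form (3). Neither the position nor the velocity is ever reset.

### C. Global Asymptotic Stability Using Only Measurements of $\nabla L$

*Assumption 3.1: (Properties of $L$)* The function $L$ is $\mathcal C^1$ with locally Lipschitz gradient, its sublevel sets are compact, and each of its critical points belongs to $\mathcal A_1$.

This assumption is implied by [3, Assumption 3.1] and does not require convexity.

*Lemma 3.2: (Existence of solutions to $\mathcal H$) Under Assumption 3.1, $\mathcal H$ satisfies the hybrid basic conditions and $V$ is nonincreasing along its solutions. Every maximal solution is bounded and is defined for all $t\ge0$.*

*Proof:* The functions $\psi_q$ are continuous, so $C$ and $D$ are closed, and $C\cup D=X$. The map $F$ is affine in $\vartheta$. On $C$, $\vartheta$ takes values in $[0,1]$ and is continuous except where it equals that whole interval. Hence $F$ has the required properties. The map $G$ is continuous because $r\exp\sqrt{\ln(1/r)}\to0$ as $r\to0$. It maps into $X$ because $c^+\le e^{-\ell+\sqrt\ell}\le e^{1/4}$.

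Jumps leave $V$ unchanged. If $q=1$, then $\dot V=-\lambda_1|z_2|^2$. If $q=c=0$, then $z_2=0$ on $C$, so $\dot V=0$. If $q=0$ and $c>0$, then

$$\dot V=(1-\sigma^2)\gamma\langle\nabla L(z_1),z_2\rangle-\lambda_0\sigma^2|z_2|^2\le0,$$

since $0\le1-\sigma^2\le2|z_2|^2/c$ and, by (7), $\gamma\langle\nabla L(z_1),z_2\rangle\le\lambda_0\sigma^2c/2$. The sublevel sets of $V$ are compact, so solutions are bounded.

At a point of $C\setminus D$ we have $\psi_q<0$, and $F$ is a continuous function nearby. The ranges of $\tau,b,c,d$ are invariant under flow, so flow is possible. By (H1), maximal solutions are complete. The two kinds of phases alternate, and a global phase that begins with a jump lasts at least $T$. Hence $t$ is unbounded. $\blacksquare$

The supervisor keeps switching as the solution converges, so we leave its variables free in the compact set

$$\mathcal A:=\{x\in X: z_1\in\mathcal A_1,\ z_2=0\}.$$

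*Theorem 3.3: (Global asymptotic stability of $\mathcal A$ for $\mathcal H$) Under Assumption 3.1, the set $\mathcal A$ is globally asymptotically stable for $\mathcal H$, for all $\gamma>0$, $0<\lambda_1\le\lambda_0$, $T>0$, and $\bar\ell\in(0,\infty]$.*

*Proof:* The function $V$ is continuous, has compact sublevel sets, vanishes exactly on $\mathcal A_1\times\{0\}$, and does not increase. This gives stability.

Suppose that $V$ tends to $V_\infty>0$ along a maximal solution. Then $z$ stays in the compact set $\mathcal K:=\{V_\infty\le V\le V(z(0,0))\}$, on which $|y|$ has a positive minimum. Local flow requires $b\ge|y|^2$ and makes $b$ decay exponentially, while $b$ never increases. The total time spent in local phases is therefore finite. Consequently, the solution contains infinitely many disjoint intervals of length $T$ on which $q=1$.

On each such interval, $V$ drops by $\lambda_1\int|z_2|^2dt$. This drop is a continuous function of the starting point in $\mathcal K$. It is positive, since $z_2\equiv0$ would force $y\equiv0$. It is thus bounded below by a positive constant, which contradicts $V\ge0$. $\blacksquare$

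### D. Convergence Rate at a Nondegenerate Minimizer

*Assumption 3.4: (Nondegeneracy)*

(N1) $\mathcal A_1=\{z_1^*\}$, and $\nabla L$ is differentiable at $z_1^*$ with a symmetric positive definite derivative $H$.

(N2) For some $\theta>0$, $\nabla L(z_1)=H(z_1-z_1^*)+O(|z_1-z_1^*|^{1+\theta})$ as $z_1\to z_1^*$.

*Remark 3.5:* Item (N1) holds for every $\mathcal C^2$ function with $\mathcal A_1$ compact, convex, and nonempty and with $L-L^*\ge\frac\mu2|\cdot|_{\mathcal A_1}^2$ for some $\mu>0$. This covers every $\mathcal C^2$ function allowed in [3, Theorem 3.8]. Indeed, suppose that $p\ne p'$ realize the diameter of $\mathcal A_1$, and let $v=(p-p')/|p-p'|$. Then $|p+sv|_{\mathcal A_1}=s$ for $s>0$, so $v^\top\nabla^2L(p)v\ge\mu$. This is impossible because $L$ is constant on $[p',p]$. Hence the minimizer is unique, and $H\succeq\mu I$. If the Hessian is Hölder continuous near it, (N2) holds too.

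In the rest of this subsection, Assumption 3.1 and (N1) are in force. We translate coordinates so that $z_1^*=0$, and set

$$k:=\frac{\lambda_0}2,\qquad\Gamma:=\gamma H,\qquad \varpi(\delta):=\sup_{0<|z_1|\le\delta}\frac{|\gamma\nabla L(z_1)-\Gamma z_1|}{|z_1|}.\tag{8}$$

Then $\varpi(\delta)\to0$ as $\delta\to0$. The letter $K$ denotes positive constants that depend only on $H,\gamma,\lambda_0,T$ and may change from line to line. By (N1), there is a sublevel set $\mathcal N$ of $V$, of positive level, on which each of $V(z)$, $|y|^2$, and $|z|^2$ is at most $K$ times each of the others.

We first normalize (5) by the speed limit. Where $|z_2|^2<c$, let

$$v:=\frac{\Gamma z_1}{\sqrt c},\qquad w:=\frac{z_2}{\sqrt c},\qquad \varepsilon:=\frac{\gamma\nabla L(z_1)-\Gamma z_1}{\sqrt c}.$$

Then (5) gives

$$\dot v=\Gamma w+k\sigma^2v,\qquad \dot w=-\sigma^2(kw+v+\varepsilon),\qquad\sigma=1-|w|^2.\tag{9}$$

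Next, let $\eta:=\sqrt\sigma\,v$, $\nu:=w/\sqrt\sigma$, $\chi:=(\eta,\nu)$, and $\omega:=k+\langle\eta,\nu\rangle$. The map $(v,w)\mapsto\chi$ is a diffeomorphism from $\{|w|<1\}$ onto $\mathbb R^{2n}$, and $\sigma=1/(1+|\nu|^2)$. When $\varepsilon=0$, (9) yields $\dot\sigma=2\sigma^2(\omega-k\sigma)$, and so

$$\dot\eta=\sigma\Gamma\nu+k\sigma^2\eta+\sigma(\omega-k\sigma)\eta,\qquad \dot\nu=-k\sigma^2\nu-\sigma\eta-\sigma(\omega-k\sigma)\nu.$$

In general, therefore,

$$\dot\chi=f(\chi)+\Delta(\chi)\varepsilon,\qquad f(\chi):=\sigma\cdot(\omega\eta+\Gamma\nu,\ -\omega\nu-\eta),\tag{10}$$

where $\Delta$ is a smooth matrix-valued function. In the time $s$ defined by $ds=\sigma\,dt$, the system $\dot\chi=f(\chi)$ reads

$$\eta'=\omega\eta+\Gamma\nu,\qquad\nu'=-\omega\nu-\eta.\tag{11}$$

For $\zeta\ge0$, put $J_\zeta:=(\Gamma+\zeta I)^{-1}$ and

$$R_\zeta:=1+\eta^\top J_\zeta\eta,\qquad N_\zeta:=1+\nu^\top\Gamma J_\zeta\nu,\qquad B_\zeta:=\eta^\top J_\zeta\nu.$$

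*Lemma 3.6: (First integrals) For each $\zeta\ge0$, the following polynomials in $\chi$ are constant along (11):*

$$E:=\omega^2+|\eta|^2+\nu^\top\Gamma\nu,\qquad I_\zeta:=R_\zeta N_\zeta+2kB_\zeta+\zeta B_\zeta^2-1.$$

*Proof:* From (11), $\omega'=\nu^\top\Gamma\nu-|\eta|^2$ and $(|\eta|^2+\nu^\top\Gamma\nu)'=-2\omega\omega'$. Hence $E'=0$. Since $\eta^\top\Gamma J_\zeta\nu=\omega-k-\zeta B_\zeta$, we also have

$$R_\zeta'=2\omega R_\zeta-2(k+\zeta B_\zeta),\qquad N_\zeta'=-2\omega N_\zeta+2(k+\zeta B_\zeta),\qquad B_\zeta'=N_\zeta-R_\zeta.\tag{12}$$

Thus $(R_\zeta N_\zeta)'=-2(k+\zeta B_\zeta)B_\zeta'$, which says that $I_\zeta'=0$. $\blacksquare$

Define

$$P:=(E-k^2)^2+\sum_{\zeta=0}^{2n}I_\zeta^2,\qquad Z:=\{P=0\},\qquad\Omega:=\{E\le k^2+1\}.$$

The sets $Z\subset\Omega$ are compact and invariant under $f$, and $0\in Z$. The next lemma is the key step. On $Z$, the total time lost to throttling is bounded, however long the algorithm runs.

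*Lemma 3.7: (Bounded total delay) Every solution to $\dot\chi=f(\chi)$ in $Z$ satisfies*

$$\int_{-\infty}^{\infty}(1-\sigma^2)\,dt\le2\lambda_0\operatorname{tr}\Gamma^{-1}.$$

*Proof:* We work in the time $s$. Differentiating (11) gives $\eta''=(\omega'+\omega^2)\eta-\Gamma\eta$. Since $\omega'+\omega^2=E-2|\eta|^2$, on $Z$ we obtain the Garnier system

$$\eta''=(k^2I-\Gamma)\eta-2|\eta|^2\eta.\tag{13}$$

*Step 1: A spectral identity.* Consider the point $\chi(0)\in Z$. The function $\det(\Gamma+\zeta I)^2I_\zeta$ is a polynomial in $\zeta$ of degree at most $2n$ with $2n+1$ zeros. Hence $I_\zeta=0$ for all $\zeta\ge0$.

Let $\widehat\Gamma:=\Gamma+\eta\eta^\top$. By the Sherman–Morrison formula,

$$\widehat J:=(\widehat\Gamma+\zeta I)^{-1}=J_\zeta-J_\zeta\eta\eta^\top J_\zeta/R_\zeta.$$

Using $\widehat\Gamma\widehat J=I-\zeta\widehat J$, we find

$$\eta^\top\widehat J\eta=1-\frac1{R_\zeta},\qquad \eta^\top\widehat J\nu=\frac{B_\zeta}{R_\zeta},\qquad \nu^\top\widehat\Gamma\widehat J\nu=N_\zeta-1+\frac{\zeta B_\zeta^2}{R_\zeta}.$$

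Add these identities with weights $1$, $2k$, and $1$. With $\Pi_m$ the orthogonal projector onto the eigenspace of $\widehat\Gamma$ for the eigenvalue $m$, the result is

$$\sum_m\frac{|\Pi_m\eta|^2+2k\langle\Pi_m\eta,\Pi_m\nu\rangle+m|\Pi_m\nu|^2}{m+\zeta}=\frac{I_\zeta}{R_\zeta}=0\qquad\forall\zeta\ge0.$$

The sum is over distinct eigenvalues, so every numerator vanishes. By (11), $\eta'=k\eta+\widehat\Gamma\nu$. Therefore

$$|\Pi_m\eta'|^2=|k\Pi_m\eta+m\Pi_m\nu|^2=(k^2-m)|\Pi_m\eta|^2.\tag{14}$$

*Step 2: A matrix square root.* Let $U$ be the sum of the eigenspaces with $m\le k^2$. By (14), $\eta(0)$ and $\eta'(0)$ lie in $U$. It follows that $U$ is invariant under $\Gamma=\widehat\Gamma-\eta(0)\eta(0)^\top$.

In each of these eigenspaces, the vectors $\sqrt{k^2-m}\,\Pi_m\eta(0)$ and $\Pi_m\eta'(0)$ have equal length. Hence some symmetric orthogonal map $O_m$ of the eigenspace, a reflection or the identity, sends the first to the second. The symmetric operator $S_0:=\bigoplus_{m\le k^2}\sqrt{k^2-m}\,O_m$ on $U$ then satisfies

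$$S_0\eta(0)=\eta'(0),\qquad S_0^2+\eta(0)\eta(0)^\top=(k^2I-\Gamma)|_U.$$

*Step 3: A monotone matrix.* On $U$, solve

$$p'=Sp,\qquad S'=-pp^\top,\qquad p(0)=\eta(0),\quad S(0)=S_0.$$

The operator $S$ stays symmetric, and $(S^2+pp^\top)'=0$. Thus $S^2+pp^\top=(k^2I-\Gamma)|_U$ throughout. In particular, the solution exists for all $s\in\mathbb R$, and $-kI\preceq S\preceq kI$.

Moreover, $p''=S^2p-|p|^2p$, so $p$ solves (13) with the same initial data as $\eta$. Hence $p=\eta$, and integrating $S'=-\eta\eta^\top$ gives

$$\int_{-\infty}^\infty\eta\eta^\top ds\preceq2kI.$$

*Step 4: The delay.* By (12), $B_0'=|\nu|^2-\eta^\top\Gamma^{-1}\eta$. Since $B_0$ is bounded and $\eta$ is square integrable, $\nu$ is square integrable. Then $B_0$ and $B_0'$ are integrable, so $B_0\to0$ as $s\to\pm\infty$. It follows that

$$\int|\nu|^2ds=\int\eta^\top\Gamma^{-1}\eta\,ds\le2k\operatorname{tr}\Gamma^{-1}.$$

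Finally, $(1-\sigma^2)\,dt=(1+\sigma)|\nu|^2ds\le2|\nu|^2ds$. $\blacksquare$

The reset (6b) makes $c$ much larger than $|y|^2$. This places $\chi$ near $0\in Z$, and the first integrals then keep it near $Z$.

*Lemma 3.8: (One run of the local algorithm) There is $\ell_*\ge1$, depending only on $H,\gamma,\lambda_0$, with the following property. Let $z(0)\in\mathcal N$ and $r:=|y(0)|^2>0$, and suppose that*

$$\ell_*\le\ell\le\ln(1/r),\qquad\varpi(r^{1/4})\le e^{-\sqrt\ell},\qquad c(0)=re^{\sqrt\ell}.\tag{15}$$

*Then the solution to (5) exists on $[0,2\ell/\lambda_0]$. On this interval, the first two entries of the maximum defining $\psi_0$ are negative, and*

$$|y(t)|^2\le Kc(t),\qquad re^{-\lambda_0t}\le c(t)\le re^{-\lambda_0t+K\sqrt\ell}.\tag{16}$$

*Proof:* We enlarge $\ell_*$ finitely many times. Since $|z(0)|^2\le Kr$ and $\sigma(0)\ge1-e^{-\sqrt\ell}$, we have $|\chi(0)|\le Ke^{-\sqrt\ell/2}$. So $\chi(0)$ lies in the interior of $\Omega$.

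On $\Omega$, we have $\sigma\ge1/K$ and $|z|\le K\sqrt c$. While $\chi\in\Omega$, the bounds $c\le re^{\sqrt\ell}$ and $r\le e^{-\ell}$ give

$$|z_1|\le Kr^{1/4}e^{-\ell/4+\sqrt\ell/2}\le r^{1/4}.$$

By (15), it follows that $|\varepsilon|\le Ke^{-\sqrt\ell}$ and $|y|^2\le Kc$.

The polynomials $E-k^2,I_0,\dots,I_{2n}$ vanish at $0$ and are first integrals of $f$. By (10), while $\chi\in\Omega$ and $t\le2\ell/\lambda_0$, each has absolute value at most

$$Ke^{-\sqrt\ell/2}+K\ell e^{-\sqrt\ell}\le Ke^{-\sqrt\ell/2}.\tag{17}$$

For large $\ell_*$ this is less than $1$, so $\chi$ cannot reach the boundary of $\Omega$. Also, $c(t)\ge c(0)e^{-\lambda_0t}$. The solution therefore stays in a compact subset of $\{|z_2|^2<c\}$ and exists on the whole interval, with the bounds above.

The second entry of $\psi_0$, divided by $c^2$, equals $2\langle v+\varepsilon,w\rangle-\lambda_0\sigma^2$. This is negative for large $\ell_*$, because $\sigma\ge1/K$, $|\langle\varepsilon,w\rangle|\le Ke^{-\sqrt\ell}$, and

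$$\langle v,w\rangle=\omega-k\le\sqrt E-k\le Ke^{-\sqrt\ell/2}.$$

It remains to bound $c$ from above. By (17), $P(\chi(t))\le Ke^{-\sqrt\ell}$. Łojasiewicz's inequality then gives $|\chi(t)|_Z\le Ke^{-a\sqrt\ell}$. Let $\Lambda$ be a Lipschitz constant of $f$ on $\Omega$. Split $[0,2\ell/\lambda_0]$ into at most $K\sqrt\ell$ intervals of length at most $a\sqrt\ell/(2\Lambda)$.

On each interval, compare $\chi$ with the solution $\bar\chi$ to $\dot{\bar\chi}=f(\bar\chi)$ that starts, at the left endpoint, from a point of $Z$ nearest to $\chi$. Gronwall's inequality gives

$$|\chi-\bar\chi|\le K\big(e^{-a\sqrt\ell}+\sqrt\ell\,e^{-\sqrt\ell}\big)e^{a\sqrt\ell/2}\le Ke^{-a\sqrt\ell/2}.$$

Since $1-\sigma^2$ is a Lipschitz function of $\chi$, Lemma 3.7 bounds its integral over the interval by

$$2\lambda_0\operatorname{tr}\Gamma^{-1}+K\sqrt\ell\,e^{-a\sqrt\ell/2}\le K.$$

Summing over the intervals, $\int_0^t(1-\sigma^2)\le K\sqrt\ell$. The identity

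$$c(t)=r\exp\Big(\sqrt\ell-\lambda_0t+\lambda_0\int_0^t(1-\sigma^2)\Big)$$

completes the proof. $\blacksquare$

We can now state the main result. Its only conditions on the initial state concern the supervisor, and they are met by starting with $q=b=1$.

*Theorem 3.9: (Curvature-independent convergence rate) Let Assumption 3.1 and (N1) hold. There are constants $K$ and $\ell_*$, depending only on $H,\gamma,\lambda_0,T$, such that the following holds for each maximal solution $x$ to $\mathcal H$ with $q(0,0)=1$ and $b(0,0)>0$.*

*(a) If $\ell_*\le\bar\ell<\infty$, then there is $M>0$ such that*

$$|x(t,j)|_{\mathcal A}\le M\exp\Big(-\Big(\frac{\lambda_0}2-\frac K{\sqrt{\bar\ell}}\Big)t\Big)\qquad\forall(t,j)\in\operatorname{dom}x.$$

*(b) If $\bar\ell=\infty$ and (N2) holds, then there is $M>0$ such that*

$$|x(t,j)|_{\mathcal A}\le M\exp\Big(-\frac{\lambda_0}2t+K\sqrt t\Big)\qquad\forall(t,j)\in\operatorname{dom}x.$$

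*Proof:* The variables $z$, $y$, and $b$ do not jump, so we regard them as functions of $t$. By Theorem 3.3, $z\to0$. If $y$ ever vanishes, then $V=0$ from then on and there is nothing to prove. Assume that it does not.

*Step 1: Every phase ends.* Since $b(0,0)>0$, $b$ is always positive. In an infinite global phase, $b$ would be constant while $y\to0$ and $\tau\to0$. Eventually $\psi_1>0$, which forbids flow.

Each local phase begins with a jump, so it has $d>0$. In an infinite local phase, $c\ge d$ and $z_2\to0$ would give $\sigma\to1$. Then $c\to0$, a contradiction.

Let $t_i\to\infty$ be the starting times of the local phases, and let $r_i,\ell_i$ be the corresponding values in (6b). The jump condition gives $|y(t_i)|\le b(t_i)\le1$. Hence $r_i=|y(t_i)|^2\to0$ and $b(t_i)\ge\sqrt{r_i}$.

In case (a), $\ell_i=\bar\ell$ for large $i$, and $\varpi(r_i^{1/4})\to0$. In case (b), $\ell_i=\ln(1/r_i)\to\infty$ and $\varpi(r_i^{1/4})=O(e^{-\theta\ell_i/4})$. In both cases, Lemma 3.8 applies at $t_i$ for all large $i$. We discard the earlier indices and count from $i=0$.

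*Step 2: One cycle.* Fix $i$, write $r=r_i$ and $\ell=\ell_i$, and measure time from $t_i$. We enlarge $\ell_*$ as needed. By (16) and $\sqrt r\le e^{-\ell/2}$, during the local phase and for $t\le2\ell/\lambda_0$,

$$|y(t)|^2\le K\sqrt r\,e^{-\ell/2+K\sqrt\ell}e^{-\lambda_0t}<\sqrt r\,e^{-\lambda_0t/3}\le b(t).$$

So the first three entries of $\psi_0$ stay negative. The phase ends exactly when the strictly decreasing $c$ reaches $d=re^{-\ell}$. By (16), this happens at a time in

$$[\ell/\lambda_0,\ \ell/\lambda_0+K\sqrt\ell]\subset[0,2\ell/\lambda_0).$$

At that time, $|y|^2\le Kre^{-\ell}$. Since $V$ is nonincreasing and $z\in\mathcal N$, this bound persists with a larger $K$. Throughout the next global phase,

$$b\ge\sqrt r\,e^{-\ell/3-K\sqrt\ell}>K\sqrt r\,e^{-\ell/2}\ge|y|.$$

That phase therefore lasts exactly $T$. Returning to the original time, we have shown that

$$\ell_i\le\lambda_0(t_{i+1}-t_i)\le\ell_i+K\sqrt{\ell_i},\qquad r_{i+1}\le Kr_ie^{-\ell_i},\tag{18}$$

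and

$$|y(t)|^2\le r_i\exp\big(-\lambda_0(t-t_i)+K\sqrt{\ell_i}\big)\qquad\forall t\in[t_i,t_{i+1}].\tag{19}$$

*Step 3: Summation.* Chaining (19) and using (18),

$$r_i\le\exp\Big(-\lambda_0(t_i-t_0)+K\sum_{m<i}\sqrt{\ell_m}\Big),\qquad\sum_{m<i}\ell_m\le\lambda_0t_i.\tag{20}$$

In case (a), $\sum_{m<i}\sqrt{\ell_m}\le\lambda_0t_i/\sqrt{\bar\ell}$. Hence, for $t\ge t_0$,

$$|y(t)|^2\le\exp\big(-\lambda_0(t-t_0)+Kt/\sqrt{\bar\ell}+K\sqrt{\bar\ell}\big).$$

In case (b), $r_m=e^{-\ell_m}$, so (18) gives $\ell_{m+1}\ge2\ell_m-K\ge\frac32\ell_m$. Together with (20), this yields $\sum_{m<i}\sqrt{\ell_m}\le K\sqrt{t_i}$. Let $t\in[t_i,t_{i+1}]$. If $\ell_i\le2\lambda_0t_i$, then (19) and (20) give

$$|y(t)|^2\le\exp\big(-\lambda_0(t-t_0)+K\sqrt t\big).$$

If $\ell_i>2\lambda_0t_i$, then $\ell_i-K\sqrt{\ell_i}\ge\ell_i/2\ge\lambda_0t_i$, and (19) alone gives $|y(t)|^2\le e^{-\lambda_0t}$.

Since $|x|_{\mathcal A}=|z|\le K|y|$ on $\mathcal N$, both claims follow for $t\ge t_0$. Enlarging $M$ covers $[0,t_0]$. $\blacksquare$

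*Example 3.10:* Take the data of [3, Example 3.4]: $L(z_1)=\frac14z_1^2$, $\gamma=\frac12$, $\lambda_0=10.5$, and $\lambda_1=\frac15$. The exponents guaranteed for all initial positions and velocities are as follows. The first two come from the characteristic roots of (1), and the third from Theorem 3.9(b).

| Algorithm | Guaranteed exponent |
|---|---|
| Uniting algorithm of [3] | $(10.5-\sqrt{109.25})/2\approx0.024$ |
| Heavy ball with the best constant friction | $0.5$ |
| $\mathcal H$ with $\bar\ell=\infty$ | $5.25$ |

If $L$ is multiplied by a factor tending to zero, the first two exponents tend to zero and the third is unchanged. These numbers describe asymptotic decay, not settling times.

### E. Optimality of the Rate

The next result applies to every input of the form (3), even one computed with full knowledge of $L$. Items (a) and (b) use the classical Wronskian and Riccati arguments; compare [12, Proposition 2.7].

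*Proposition 3.11: (Limits of bounded friction and gravity) Let $\mu>0$ and consider (2) with an input of the form (3).*

*(a) Let $n\ge2$ and $L(z_1)=\frac\mu2|z_1|^2$. If $z_1(0)$ and $z_2(0)$ are linearly independent, then $\inf_{t\ge0}e^{\lambda_0t/2}|z(t)|>0$.*

*(b) Let $n=1$, $L(z_1)=\frac\mu2z_1^2$, and $z_2(0)=0$. If $\lambda(t)\ge2\sqrt{\gamma\mu}$ for all $t$, then $|z_1(t)|\ge e^{-\sqrt{\gamma\mu}\,t}|z_1(0)|$.*

*(c) For each $n\ge2$, there are a quadratic $L$ with minimizer $0$ and $\mu I\preceq H\preceq2\mu I$, and a nonzero initial state at rest, such that every input gives*

$$|z_1(t)|\ge e^{-40\sqrt{\gamma\mu}\,t}|z_1(0)|\qquad\text{at }t=\frac{n-1}{10\sqrt{\gamma\mu}}.$$

*Proof:* (a) Some $2\times2$ minor $W$ of the matrix $[z_1\ z_2]$ is initially nonzero. It satisfies $\dot W=-\lambda(t)W$. Hence $|z(t)|^2\ge2|W(t)|\ge2|W(0)|e^{-\lambda_0t}$.

(b) Assume $z_1(0)\neq0$. The ratio $\varrho=-z_2/z_1$ satisfies $\dot\varrho=\varrho^2-\lambda(t)\varrho+g(t)\mu$. The right-hand side is nonnegative at $\varrho=0$ and nonpositive at $\varrho=\sqrt{\gamma\mu}$. So $\varrho$ stays between these values, and $z_1(t)=z_1(0)\exp(-\int_0^t\varrho)$ gives the claim.

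(c) Let $m=n-1$, $h_i=\mu(1+i/m)$ for $0\le i\le m$, $H=\operatorname{diag}(h_i)$, and $z_1(0)=(1,\dots,1)$. Fix the signals $\lambda$ and $g$ produced along the solution. The coordinates of $z_1(t)$ are $\phi(t,h_i)$, where $\phi(0,h)=1$ and

$$\dot\phi(t,h)=-h\int_0^te^{-\int_s^t\lambda}g(s)\phi(s,h)\,ds.$$

Picard iteration gives $\phi(t,h)=\sum_{j\ge0}(-h)^j\phi_j(t)$, with $\phi_0=1$ and $0\le\phi_j(t)\le(\gamma t^2)^j/(2j)!$.

At the stated time, for $0\le h\le2\mu$ and $j>m$, the $j$-th term has modulus at most $(m^2/50)^j(e/2j)^{2j}\le27^{-j}$. So $\phi(t,\cdot)$ is within $27^{-m}/26$ of a polynomial of degree at most $m$ that equals $1$ at $h=0$.

The Lagrange weights that extrapolate from the nodes $h_i$ to $0$ have absolute sum at most

$$\sum_{i=0}^m\frac{(2m)^m}{i!(m-i)!}=\frac{(4m)^m}{m!}\le11^m.$$

Hence $\max_i|\phi(t,h_i)|\ge11^{-m}/2$, and

$$\frac{|z_1(t)|}{|z_1(0)|}\ge\frac{11^{-m}}{2\sqrt{m+1}}\ge e^{-4m}=e^{-40\sqrt{\gamma\mu}\,t}.\qquad\blacksquare$$

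By (a), the exponent in Theorem 3.9(b) cannot be improved when $n\ge2$. By (b), no rule for switching between two fixed heavy balls with positive friction, as in [3], guarantees a positive exponent independent of $\mu$. By (c), an estimate $|z(t)|\le Me^{-\rho t}|z(0)|$ with $\rho>40\sqrt{\gamma\mu}$ cannot hold with $M$ independent of $n$.

### F. A Dimension-Free Rate under Convexity and Quadratic Growth

The budget $b$ limits the time that the local algorithm can waste when Assumption 3.4 fails, or before the asymptotic regime begins. As a result, $\mathcal H$ nearly inherits the rate of its global algorithm. The friction and exponent for that algorithm are those of [7, Theorem 3]. We include the short Lyapunov argument because we impose no regularity on $\mathcal A_1$.

*Theorem 3.12: (Global convergence rate) Let Assumption 3.1 hold, and let $L$ be convex with $L-L^*\ge\frac\mu2|\cdot|^2_{\mathcal A_1}$ for some $\mu>0$. Set $\alpha:=\sqrt{\gamma\mu}$ and $\rho:=(2-\sqrt2)\alpha$. Choose $\lambda_1=\alpha+\rho/2\le\lambda_0$, and choose $T$ so that $\rho_T:=\rho-(\ln15)/T>0$. Then every solution to $\mathcal H$ satisfies*

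$$V(z(t,j))\le\max\Big\{225\,V(z(0,0)),\ \Big(\frac12+\frac{2\gamma}\mu\Big)b(0,0)\Big\}\exp\Big(-\frac t{1/\rho_T+3/\lambda_0}\Big).$$

*The decay rate in this bound tends to $\rho$ as $T,\lambda_0\to\infty$.*

*Proof:* Consider a global phase. Let $\pi$ be the projection onto $\mathcal A_1$, and set

$$\Phi:=\gamma(L(z_1)-L^*),\qquad h:=\tfrac12|z_1|^2_{\mathcal A_1},\qquad p:=\dot h=\langle z_1-\pi(z_1),z_2\rangle.$$

Then $\Phi\ge\alpha^2h$. Since $\pi$ is Lipschitz and monotone and $L$ is convex, $\dot p\le|z_2|^2-\lambda_1p-\Phi$ almost everywhere. For $W:=V+\alpha p+\alpha^2h/\sqrt2$, this gives

$$\dot W+\rho W\le(\sqrt2-1)\alpha(\alpha^2h-\Phi)\le0.$$

Also, $\alpha|p|\le\frac25|z_2|^2+\frac54\alpha^2h$, so $V/5\le W\le3V$. A portion of length $s$ of a global phase therefore multiplies $V$ by at most $15e^{-\rho s}$.

Write $t=s_0+s_1$, where $s_q$ is the time spent with logic value $q$ up to $(t,j)$. At most $s_1/T+2$ global phases have begun. Since $V$ never increases,

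$$V\le225\,V(z(0,0))\,e^{-\rho_Ts_1}.$$

Convexity and quadratic growth give $L-L^*\le2|\nabla L|^2/\mu$. If $s_0>0$, we apply $|y|^2\le b$ at the last instant of local flow and obtain

$$V\le\Big(\frac12+\frac{2\gamma}\mu\Big)b(0,0)\,e^{-\lambda_0s_0/3}.$$

The claim follows because $\max\{\rho_Ts_1,\lambda_0s_0/3\}\ge t/(1/\rho_T+3/\lambda_0)$. $\blacksquare$

## IV. Robustness of $\mathcal H$ to Small Perturbations

Suppose that the controller and the supervisor receive $y+\mathsf n$ in place of $y$. The noise $\mathsf n$ then enters $\kappa_q$, $\vartheta$, $\psi_q$, and (6b).

*Theorem 4.1: (Robustness to measurement noise) Under Assumption 3.1, there is a class-$\mathcal{KL}$ function $\beta$ with the following property. Given a compact set $\mathcal K\subset X$ and $\epsilon>0$, there is $\delta>0$ such that, whenever $|\mathsf n|\le\delta$, all solutions from $\mathcal K$ satisfy*

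$$|x(t,j)|_{\mathcal A}\le\beta(|x(0,0)|_{\mathcal A},t+j)+\epsilon\qquad\forall(t,j)\in\operatorname{dom}x.$$

*Proof:* By Lemma 3.2, Theorem 3.3, and (H2), the estimate holds for the solutions to some $\mathcal H_{\delta'}$ from $\mathcal K$. Let

$$R:=\sup_{x\in\mathcal K}\beta(|x|_{\mathcal A},0)+\epsilon,\qquad \mathcal K':=\{x\in X:|x|_{\mathcal A}\le R+1\}.$$

Consider the triples $(x,\mathsf n,\dot x)$ allowed by the noisy flow with $x\in\mathcal K'$ and $|\mathsf n|\le1$. By the argument in Lemma 3.2, they form a compact set. Its section at $\mathsf n=0$ is the graph of $F$ on $C\cap\mathcal K'$. Hence, for small $\delta$, each pair $(x,\dot x)$ allowed with $|\mathsf n|\le\delta$ is within $\delta'$ of that graph. The same reasoning applies to jumps.

A noisy solution is therefore a solution to $\mathcal H_{\delta'}$ as long as it remains in $\mathcal K'$, and during that time $|x|_{\mathcal A}\le R$. Since $z$ is continuous, the solution never leaves $\mathcal K'$. $\blacksquare$

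## V. Conclusion and Future Work

A shrinking speed limit lets a heavy ball benefit from large friction without creeping. The resulting uniting algorithm is robustly globally asymptotically stable under Assumption 3.1. Under Assumption 3.4 as well, it converges with exponent at least $\lambda_0/2$ without knowledge of $L$. For $n\ge2$, this is the largest exponent that inputs of the form (3) can guarantee, which solves Problem (⋆).

The rate in Theorem 3.9 is asymptotic and concerns the noise-free system in continuous time. Its constants are not explicit, because they come from Łojasiewicz's inequality. We have shown that the energy $V$ is monotone, but not that $L$ is. Explicit transient bounds, rates at degenerate minimizers, and discretizations that preserve the integrals of Lemma 3.6 are left for future work.
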